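\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Opt}{\mathtt{OPT}}
\newcommand{\INPUT}{\item[{\bf Input:}]}
\newcommand{\AlgSelect}{\textsc{Barrier-Select}\xspace}
\newcommand{\AlgCascade}{\textsc{Barrier-Cascade}\xspace}
\newcommand{\AlgSwap}{\textsc{Barrier-Swap}\xspace}
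\renewcommand{\emptyset}{\varnothing}

\title{Submodular Maximization and Online Selection\\ Through Matrix Barrier Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A semidefinite budget assigns a positive semidefinite matrix to every element and requires the chosen matrices to sum to at most the identity. Knapsack constraints are the diagonal case. Using a matrix barrier function, we show that the cost of such a budget depends only on the rank $\ell$ and the norm $1/W$ of the matrices, and not on their dimension. For rank one we give an online contention resolution scheme with selectability $(1-W^{-1/2})^2$, and we prove that this constant is exactly optimal for every $W>1$, even offline. For higher rank the optimal selectability is $\Theta_W(\ell^{-1/m})$ with $m=\lceil W\rceil-1$, and it is $1-\Theta(\sqrt{\ln(2\ell)/W})$ once $W\ge\ln(2\ell)$. These bounds are also attained online, and they give dimension-free prophet inequalities. For maximizing a monotone submodular function under a $k$-matchoid and a semidefinite budget, we obtain an $O_W(k+\ell^{1/m})$-approximation for every $W>1$. When $W$ is logarithmic in the rank, a barrier local search obtains a $(1-\epsilon)/(k+1)$ fraction of the optimum, and the optimal fraction $1-1/\ee-\epsilon$ for a matroid.
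\end{abstract}

\section{Introduction}\label{sec:intro}

Barrier methods owe much of their influence in continuous optimization to the step from linear to semidefinite programming. The slack of a constraint becomes a matrix, the barrier keeps this matrix positive definite, and the rest of the method survives \cite{NN94}. In this paper we take the same step for discrete packing problems.

Our starting point is the work of Badanidiyuru, Karbasi, Kazemi and Vondr\'ak \cite{BKKV20}, who brought barrier functions to submodular maximization. A function $f:2^\cN\to\mathbb{R}_{\ge0}$ is \textbf{submodular} if the marginal value $f(e\mid S)=f(S\cup\{e\})-f(S)$ of an element $e\notin S$ never increases as $S$ grows. It is monotone if all marginal values are non-negative. The local search of \cite{BKKV20} divides its potential by the remaining knapsack slack. In this way it absorbs up to $k$ knapsacks into a $k$-matchoid constraint while keeping the ratio $k+1+\epsilon$. Its authors point out that little is understood about discrete barriers, and they express the hope that the technique will reach further.

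We study the problem
\begin{equation}\label{eq:problem}
\Opt=\max\Big\{f(S)\;:\;S\in\cI,\quad \sum_{e\in S}A_e\preceq I\Big\},
\end{equation}
where $f$ is monotone and submodular, $(\cN,\cI)$ is a $k$-matchoid, and the $A_e$ are positive semidefinite $d\times d$ matrices. We call the second constraint a \textbf{semidefinite budget}. It has \emph{rank} $\ell$ and \emph{width} $W$ if $\rank A_e\le\ell$ and $A_e\preceq I/W$ for all $e$. Three examples show its scope.
\begin{itemize}
\item Diagonal matrices describe $d$ knapsacks in which every element has at most $\ell$ non-zero costs.
\item If $A_e=v_ev_e^\top/W$ for unit feature vectors $v_e$, the budget says that no direction of the feature space is represented more than $W$ times in a summary. The rank is one.
\item The requirement $L_S\preceq\beta L_G$ on the Laplacian of a subgraph $S$ of $G$ is a budget of rank one. Its width is $\beta$ divided by the largest effective resistance of an edge. It ensures that $S$ uses at most a $\beta$ fraction of every cut.
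\end{itemize}
A semidefinite budget amounts to one knapsack for every direction, and an element has a positive cost in almost all of them. The usual repair step for sparse linear constraints, which deletes the elements of violated constraints, may therefore delete everything. Matrix concentration avoids violations altogether, but its guarantees deteriorate with $d$. Some condition on the width is necessary. For $W=1$, a set of unit vectors is feasible only if it is orthogonal, and the normalized incidence vectors of the vertices of a graph encode the independent set problem. We show that any $W>1$ is enough to remove the dimension.

\paragraph{Contributions.}
We first determine how well a fractional solution can be rounded. Suppose that $\sum_e x_eA_e\preceq I$ and that each element $e$ is active independently with probability $x_e$. A scheme is $c$-selectable if it keeps a feasible set of active elements that contains each $e$ with probability at least $cx_e$. Throughout, $m=\lceil W\rceil-1$ is the largest integer below $W$. The best possible $c$ is as follows.
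\begin{center}
\begin{tabular}{lll}
\toprule
Regime & Optimal selectability & Attained by\\
\midrule
$\ell=1$, any $W>1$ & exactly $(1-W^{-1/2})^2$ & \AlgSelect\\
$W\ge\ln(2\ell)$, $W>1$ & $1-\Theta\big(\sqrt{\ln(2\ell)/W}\big)$ & \AlgSelect\\
any fixed $W>1$ & $\Theta_W(\ell^{-1/m})$ & \AlgCascade\\
\bottomrule
\end{tabular}
\end{center}
Both algorithms are \emph{online} and allow an adaptively chosen arrival order, whereas the matching impossibility results hold offline. The first and third rows also determine the integrality gap of the semidefinite relaxation for linear objectives. Each row yields a prophet inequality.

For Problem~\eqref{eq:problem} we obtain an $O_W(k+\ell^{1/m})$-approximation for every $W>1$. Thus a budget of rank up to $k^m$, in any dimension, leaves the ratio at $O_W(k)$. Our third algorithm, the local search \AlgSwap, removes this constant-factor loss for wider budgets. For $k\ge2$ it obtains $\frac{1-\epsilon}{k+1}\Opt$ at width $O(\log(2\ell/\epsilon))$. For a matroid it obtains $(1-1/\ee-\epsilon)\Opt$ at width $O(\epsilon^{-2}\log(2\ell/\epsilon))$.

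All three algorithms rest on one idea. A single potential that sums over all directions must pay for the dimension. We instead give every element its own barrier, which sees the slack matrix only from the $\ell$ directions that the element uses, and we show that one randomized rule controls all of these barriers at once.

\paragraph{Paper Structure.}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:algs} introduces the barrier and analyzes the three algorithms. Section~\ref{sec:tight} proves the matching bounds.

\section{Related Work}\label{sec:related}

Without a budget, the greedy algorithm has ratio $k+1$ \cite{FNW78}. Better ratios are known for $k$ matroids \cite{LSV10,FW26}, most recently $k/2+o(k)$ \cite{ST26}. For one matroid, continuous greedy obtains a $1-1/\ee$ fraction of the optimum \cite{CCPV11}, which is optimal \cite{NW78}. The guarantees of fast algorithms with knapsacks depend on the number of knapsacks \cite{BV14,BKKV20,LFKK22}. Chekuri, Vondr\'ak and Zenklusen \cite{CVZ10} retain $1-1/\ee-\epsilon$ for a matroid and $d$ knapsacks when $d$ is constant or the width is of order $\epsilon^{-2}\log d$.

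For linear constraints with $\ell$ non-zeros per column, Bansal, Korula, Nagarajan and Srinivasan \cite{BKNS12} showed that the integrality gap is $\Theta(\ell^{1/\lfloor W\rfloor})$. Our results show that rank is the semidefinite counterpart of column sparsity; the exponent changes only at integer widths. Contention resolution schemes were introduced in \cite{CVZ14} and their online version in \cite{FSZ16}. For choosing at most $W$ elements, the loss $O(W^{-1/2})$ is due to Alaei \cite{Ala14}.

Harvey and Olver \cite{HO14} round under a matroid and a semidefinite budget, which they violate by a factor $O(\log d/\log\log d)$. Dimension-free bounds come from the barrier method of Batson, Spielman and Srivastava \cite{BSS12}, which also selects many columns of small norm \cite{You14}, and from the Kadison--Singer theorem of Marcus, Spielman and Srivastava \cite{MSS15}. For rank one and $x=\one$, that theorem splits the ground set into $\lceil(1-W^{-1/2})^{-2}\rceil$ feasible sets. Our rank-one scheme is an online, fractional counterpart of this partition. Kadison--Singer signings can now be computed in polynomial time \cite{EJ26,JSS26}, with error $O(\sqrt{\ln(2\ell)/W})$ for rank $\ell$ \cite{Kat26,Walk26}. These algorithms give dimension-free offline rounding when the width is large. They do not address online decisions, widths below $\ln\ell$, or submodular objectives.

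We build on several earlier ideas. Cohen, Musco and Pachocki \cite{CMP16} analyze online row sampling by bounding the expected inverse of a moving slack matrix. This is the closest precedent for the case $p=1$ of Lemma~\ref{lem:deposit}; see also \cite{SV13}. The Schatten norm underlying our barrier appears as a cost in the offline walk of \cite{Walk26}, where it is credited to Song and Yue. \AlgSwap follows the swap-then-clean-up pattern of \cite{BKKV20}, fixes weights at insertion time as in \cite{CK15}, and performs swaps in continuous time as in \cite{GKSS26}.

\section{Preliminaries and Notation}\label{sec:prelim}

Let $n=|\cN|$. We write $S+e$ for $S\cup\{e\}$, $A(S)=\sum_{e\in S}A_e$ and $A(x)=\sum_ex_eA_e$. For symmetric matrices, $\langle X,Y\rangle=\tr XY$ and $\|X\|$ is the operator norm. For $X\succeq0$ we put $\|X\|_p=(\tr X^p)^{1/p}$. Running times count real arithmetic operations and eigendecompositions, and $f$ and the matroids are given by oracles.

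The multilinear extension $F(x)$ is the expected value of $f$ on a set that contains each $e$ independently with probability $x_e$. We use the following standard facts \cite{CCPV11}. The partial derivatives $\partial_eF$ are non-negative and non-increasing in $x$. The function $F$ is convex along the directions $\one_e-\one_a$. Finally, $F(bx)\ge bF(x)$ for $b\in[0,1]$.

\begin{definition}
A \emph{$k$-matchoid} $(\cN,\cI)$ is given by matroids $(\cN_i,\cI_i)$ such that every element lies in at least one and at most $k$ of the sets $\cN_i$. A set $S$ belongs to $\cI$ if $S\cap\cN_i\in\cI_i$ for all $i$.
\end{definition}

Let $\cP$ be the set of $x\in[0,1]^\cN$ with $A(x)\preceq I$ whose restriction to each $\cN_i$ lies in the corresponding matroid polytope. This set is convex and down-closed, and the ellipsoid method maximizes linear functions over it to any relative accuracy. Hence continuous greedy \cite{CCPV11} finds $x\in\cP$ with $\E F(x)\ge(1-1/\ee-\epsilon)\Opt$ in polynomial time.

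\begin{definition}\label{def:online}
In \emph{online selection}, $\cN$ is partitioned into groups, and we know a vector $x\ge0$ with $A(x)\preceq I$ and $\sum_{e\in\cG}x_e\le1$ for each group $\cG$. Independently, each group has at most one active element, which is $e$ with probability $x_e$. In each round an adversary, who has seen all earlier rounds, names a new group. Its active element is then revealed and must be kept or discarded at once. A scheme is \emph{$c$-selectable} if the kept set $S$ always satisfies $A(S)\preceq I$, and $\Pr[e\in S]\ge cx_e$ for all $e$.
\end{definition}

Groups of size one give the usual setting of online contention resolution.

\section{The Barrier Function and Our Algorithms}\label{sec:algs}

Our algorithms maintain a slack matrix $B\succ0$. The size of a matrix $C\succeq0$ relative to this slack is
\[
q_B(C)=\|C^{1/2}B^{-1}C^{1/2}\|=\min\{q\ge0: C\preceq qB\}.
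\]
Fix an integer $p\ge1$. The \textbf{barrier seen from $C$} is
\begin{equation}\label{eq:barrier}
\Psi_C(B)=\tr M^p,\qquad\text{where } M=C^{1/2}B^{-1}C^{1/2}.
\end{equation}
For $d=p=1$ this is a multiple of the inverse slack, as in \cite{BKKV20}. In general,
\begin{equation}\label{eq:sandwich}
q_B(C)^p\le\Psi_C(B)\le\rank(C)\cdot q_B(C)^p .
\end{equation}
The negative gradient of $\Psi_C$ is $G_C(B)=pB^{-1}C^{1/2}M^{p-1}C^{1/2}B^{-1}\succeq0$. In particular, $\Psi_C$ does not increase when the slack grows. The next lemma bounds the error of the linear approximation of $\Psi_C$ by a factor that depends on neither $C$ nor $d$.

\begin{lemma}\label{lem:key}
The function $\Psi_C$ is convex. If $0\preceq H\preceq qB$ and $G=G_C(B)$, then
\begin{align}
\Psi_C(B-H)-\Psi_C(B)&\le(1-q)^{-p}\,\langle G,H\rangle\qquad\text{provided that }q<1,\label{eq:add}\\
\Psi_C(B+H)-\Psi_C(B)&\le-(1+pq)^{-1}\langle G,H\rangle.\label{eq:remove}
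\end{align}
\end{lemma}

\begin{proof}
For a symmetric matrix $H$, let $B_t=B-tH$, $M=C^{1/2}B_t^{-1}C^{1/2}$ and $g(t)=\tr M^p$. We regard $M$ and its derivatives as operators on the range of $C$, where $M$ is positive definite. We have
\[
M'=C^{1/2}B_t^{-1}HB_t^{-1}C^{1/2},\qquad M''=2C^{1/2}B_t^{-1}HB_t^{-1}HB_t^{-1}C^{1/2}\succeq0,
\]
\[
g'=p\tr(M^{p-1}M'),\qquad g''=p\tr(M^{p-1}M'')+p\sum_{j=0}^{p-2}\tr(M^jM'M^{p-2-j}M').
\]
In an eigenbasis of $M$ with eigenvalues $\lambda_r>0$, the $j$-th trace in the sum is $\sum_{r,s}\lambda_r^j\lambda_s^{p-2-j}(M'_{rs})^2\ge0$. Hence $g''\ge0$, which proves convexity.

Now let $0\preceq H\preceq qB$ with $q>0$, and let $t<1/q$. Then $H\preceq q_tB_t$ for $q_t=q/(1-tq)$. We use twice the fact that $0\preceq X\preceq q_tY$ and $Y\succ0$ imply $XY^{-1}X\preceq q_tX$. Applied to $H$ and $B_t$, it gives $M''\preceq2q_tM'$. Since $0\preceq M'\preceq q_tM$, it also gives $M'M^{-1}M'\preceq q_tM'$. Next, dividing the inequality $(\lambda_r^{j+1}-\lambda_s^{j+1})(\lambda_r^{p-1-j}-\lambda_s^{p-1-j})\ge0$ by $\lambda_r\lambda_s$ yields
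\[
\lambda_r^j\lambda_s^{p-2-j}+\lambda_s^j\lambda_r^{p-2-j}\le\lambda_r^{p-1}\lambda_s^{-1}+\lambda_s^{p-1}\lambda_r^{-1}.
\]
So each of the $p-1$ traces in the sum is at most $\tr(M^{p-1}M'M^{-1}M')\le q_t\tr(M^{p-1}M')$. Altogether $g''\le(p+1)q_t\,g'$, which says that $(1-tq)^{p+1}g'(t)$ is non-increasing. Its value at $t=0$ is $\langle G,H\rangle\ge0$. Integrating over $[0,1]$ (when $q<1$) and over $[-1,0]$, we obtain
\[
g(1)-g(0)\le\frac{(1-q)^{-p}-1}{pq}\langle G,H\rangle,\qquad g(0)-g(-1)\ge\frac{1-(1+q)^{-p}}{pq}\langle G,H\rangle .
\]
The lemma follows from $(1-q)^p\ge1-pq$ and $(1+q)^p\ge1+pq$.
\end{proof}

Consequently, a random withdrawal from the slack raises no barrier in expectation if it is preceded by a slightly larger deposit.

\begin{lemma}\label{lem:deposit}
Let $B\succ0$ and $X\succeq0$. Let $H\succeq0$ be a random matrix such that $q=q_{B+X}(H)<1$ always and $\E[(1-q)^{-p}H]\preceq X$. Then $B+X-H\succ0$, and $\E\,\Psi_C(B+X-H)\le\Psi_C(B)$ for every $C\succeq0$.
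\end{lemma}

\begin{proof}
Let $G=G_C(B+X)$. By \eqref{eq:add}, $\E\,\Psi_C(B+X-H)\le\Psi_C(B+X)+\langle G,X\rangle$. By convexity, the right side is at most $\Psi_C(B)$.
\end{proof}

\subsection{The \AlgSelect Algorithm}

\AlgSelect sets aside a small part of the budget as its initial slack and releases the rest as the groups arrive. The larger an active element is relative to the current slack, the less likely it is to be kept. We write $z_+=\max\{z,0\}$.

\begin{algorithm}[htb!]
\caption{\AlgSelect}\label{alg:select}
\begin{algorithmic}[1]
\INPUT $x$ with $A(x)\preceq I$, an integer $p\ge1$, and $\alpha\in(0,1)$.
\STATE $S\gets\emptyset$, \ $B\gets\sqrt\alpha\,I$, \ $b\gets1-\sqrt\alpha$
\FOR{each arriving group $\cG$}
\STATE $B\gets B+b\sum_{e\in\cG}x_eA_e$
\IF{some $e\in\cG$ is active}
\STATE with probability $b\,(1-q_B(A_e))_+^p$, set $S\gets S+e$ and $B\gets B-A_e$
\ENDIF
\ENDFOR
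\RETURN $S$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:select}
If $p\|A_e\|_p\le\alpha<1$ for all $e$, then \AlgSelect is $(1-\sqrt\alpha)^2$-selectable. In particular, a budget of width $W>1$ admits selectability $(1-W^{-1/2})^2$ if its rank is one, and $1-O(\sqrt{\ln(2\ell)/W})$ if its rank is $\ell$.
\end{theorem}

\begin{proof}
Condition on the history up to the naming of a group $\cG$. Let $X=b\sum_{e\in\cG}x_eA_e$, and let $H$ be the matrix kept in this round, with $H=0$ if nothing is kept. The probabilities are chosen so that the hypotheses of Lemma~\ref{lem:deposit} hold. Hence $B$ stays positive definite, and at the end
\[
A(S)=\sqrt\alpha\,I+bA(x)-B\preceq I .
\]
Moreover, for every fixed $C$, the values of $\Psi_C(B)$ between rounds form a supermartingale.

Fix an element $e$ and take $C=A_e$. The moment at which the group of $e$ is named is a bounded stopping time, and the deposit that follows does not increase $\Psi_C$. Let $q$ be the value of $q_B(A_e)$ after this deposit. By \eqref{eq:sandwich} and Jensen's inequality,
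\[
\E q\le\Psi_{A_e}(\sqrt\alpha\,I)^{1/p}=\frac{\|A_e\|_p}{\sqrt\alpha}\le\frac{\sqrt\alpha}{p}.
\]
Given the history, $e$ is active with probability $x_e$. Therefore
\[
\Pr[e\in S]=bx_e\,\E(1-q)_+^p\ge bx_e(1-p\,\E q)\ge(1-\sqrt\alpha)^2x_e .
\]
For the last claims, note that $\|A_e\|_p\le\ell^{1/p}/W$. For rank one take $p=1$ and $\alpha=1/W$. In general take $p=\lceil\ln(2\ell)\rceil$ and $\alpha=\ee p/W$; the claim is trivial if $\alpha\ge1$.
\end{proof}

\subsection{The \AlgCascade Algorithm}

Theorem~\ref{thm:select} says nothing when the width is small compared with $\ln\ell$. In this regime we divide the budget into $m=\lceil W\rceil-1$ layers, each slightly thicker than one element and each with its own barrier. An element places in the first layer the part of its matrix that fits and passes the rest on. It is kept if nothing remains after layer $m$. We will see that the expected overflow shrinks geometrically from layer to layer.

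Let $\hat A_e=WA_e\preceq I$, and set
\begin{equation}\label{eq:cascade}
\rho=1+\delta=(W/m)^{1/(m+2)},\qquad \zeta=(4\ell)^{-1/m},\qquad b_0=\frac{\delta^3\zeta}{16W}.
\end{equation}
Here $0<\delta<1$ because $1<W/m\le2$. The subspaces that overflow in consecutive layers need not be nested, and their projectors need not commute. The following lemma splits the matrix nevertheless.

\begin{lemma}\label{lem:split}
For any orthogonal projectors $Q$ and $P$, one can compute a matrix $K=K(Q,P)$ with
\[
Q\preceq K+\rho P,\qquad 0\preceq K\preceq I-P,\qquad K\preceq\tfrac4\delta(Q+P).
\]
\end{lemma}

\begin{proof}
Write $Q$ in blocks, with index $1$ for the range of $P$ and index $2$ for its orthogonal complement. Let $K$ vanish outside the block
\[
K_{22}=Q_{22}+Q_{21}(\rho I-Q_{11})^{-1}Q_{12}\succeq0 .
\]
The matrix $K+\rho P-Q$ has the positive definite block $\rho I-Q_{11}$, and the Schur complement of this block is zero. This gives the first claim. In the positive semidefinite matrix $(I-P)+\rho P-Q$, the Schur complement of the same block is $I-K_{22}$. This gives the second claim.

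Finally, $Q_{21}Q_{12}=Q_{22}-Q_{22}^2\preceq Q_{22}$ and $\rho I-Q_{11}\succeq\delta I$, so $K\preceq\frac2\delta(I-P)Q(I-P)$. The third claim follows from $\|Q(I-P)v\|^2\le2\|Qv\|^2+2\|Pv\|^2$.
\end{proof}

\begin{algorithm}[htb!]
\caption{\AlgCascade}\label{alg:cascade}
\begin{algorithmic}[1]
\INPUT $x$ with $A(x)\preceq b_0I$.
\STATE $S\gets\emptyset$; \ for $j=1,\dots,m$, set $B_j\gets\rho^2I$ and $V_j\gets0$
\FOR{each arriving group $\cG$}
\STATE $P_{0,e}\gets I$ for all $e\in\cG$
\FOR{$j=1$ \textbf{to} $m$}
\STATE $D_j\gets B_j^{-1}-(\rho^2I+V_j)^{-1}$
\FOR{$e\in\cG$}
\STATE $P_{j,e}\gets$ the spectral projector of $\hat A_e^{1/2}D_j\hat A_e^{1/2}$ for the eigenvalues above $\delta/\rho^2$
\STATE $H_{j,e}\gets\hat A_e^{1/2}\,K(P_{j-1,e},P_{j,e})\,\hat A_e^{1/2}$
\ENDFOR
\STATE add $\frac2\delta\sum_{e\in\cG}x_eH_{j,e}$ to both $B_j$ and $V_j$
\ENDFOR
\IF{some $e\in\cG$ is active and $P_{m,e}=0$}
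\STATE $S\gets S+e$, and $B_j\gets B_j-H_{j,e}$ for all $j$
\ENDIF
\ENDFOR
\RETURN $S$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:cascade}
Consider a budget of rank $\ell$ and width $W>1$. If $A(x)\preceq b_0I$, then \AlgCascade always returns a set with $A(S)\preceq I$, and $\Pr[e\in S]\ge\frac34x_e$ for all $e$. Consequently, the budget admits selectability $\frac34b_0=\Omega_W(\ell^{-1/m})$.
\end{theorem}

\begin{proof}
\emph{The barriers.} At all times $B_j=\rho^2I+V_j-\sum_{e\in S}H_{j,e}$. Suppose that $B_j\succ0$ at the start of a round. Then $D_j\succeq0$ and $B_j^{-1}\preceq\rho^{-2}I+D_j$. By the definition of $P=P_{j,e}$,
\[
\big\|(I-P)\hat A_e^{1/2}B_j^{-1}\hat A_e^{1/2}(I-P)\big\|\le\frac{1+\delta}{\rho^2}=\frac1\rho .
\]
Hence $H_{j,e}\preceq\hat A_e^{1/2}(I-P)\hat A_e^{1/2}\preceq B_j/\rho$, and this remains true after the deposit. Since $(1-1/\rho)^{-1}\le2/\delta$, Lemma~\ref{lem:deposit} applies with $p=1$. Thus $B_j$ stays positive definite, and $\langle C,B_j^{-1}\rangle$ is a supermartingale for every $C\succeq0$.

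\emph{Feasibility.} If $P_{m,e}=0$, then $m$ applications of Lemma~\ref{lem:split} give $\hat A_e\preceq\sum_j\rho^{j-1}H_{j,e}$. Since $H_{j,e}\preceq\hat A_e$, we always have $V_j\preceq(2b_0W/\delta)I\preceq\delta I$. So $\sum_{e\in S}H_{j,e}\preceq(\rho^2+\delta)I\preceq\rho^3I$, and
\[
W\cdot A(S)\preceq m\rho^{m+2}I=WI .
\]

\emph{The overflow.} Each $P_{j,e}$ is computed once, in the round of the group of $e$. Let $\eta_j=\max_e\|\E P_{j,e}\|$, so that $\eta_0=1$. Let $V_j^*$ be the final value of $V_j$. The last inequality of Lemma~\ref{lem:split} gives
\[
\E V_j^*=\frac2\delta\sum_ex_e\,\E H_{j,e}\preceq\frac{8b_0W}{\delta^2}(\eta_{j-1}+\eta_j)\,I .
\]
When the group of $e$ is named, optional stopping gives $\E B_j^{-1}\preceq\rho^{-2}I$. Also $(\rho^2I+V_j)^{-1}\succeq\rho^{-2}I-\rho^{-4}V_j$ and $V_j\preceq V_j^*$. Hence $\E D_j\preceq\rho^{-4}\E V_j^*$ in that round. Since $P_{j,e}\preceq\frac{\rho^2}{\delta}\hat A_e^{1/2}D_j\hat A_e^{1/2}$, we conclude that
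\[
\eta_j\le\frac{8b_0W}{\delta^3}(\eta_{j-1}+\eta_j)=\frac\zeta2(\eta_{j-1}+\eta_j).
\]
As $\zeta\le1$, this implies $\eta_j\le\zeta\eta_{j-1}$, and so $\eta_m\le1/(4\ell)$. The range of $P_{m,e}$ lies in the range of $A_e$, which has dimension at most $\ell$. Therefore
\[
\Pr[P_{m,e}\ne0]\le\tr\E P_{m,e}\le\ell\eta_m\le\tfrac14 .
\]
This event is decided before the group is revealed, so $\Pr[e\in S]\ge\frac34x_e$. For the last claim of the theorem, ignore each active element with probability $1-b_0$ and run the algorithm on $b_0x$.
\end{proof}

We record two consequences. In the \emph{prophet problem}, requests arrive online and have independent types with known, finitely supported distributions. A type is a menu of options, each consisting of a non-negative value and a matrix. At most one option may be accepted from each request, and the accepted matrices must sum to at most $I$.

\begin{corollary}\label{cor:prophet}
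Suppose that all matrices have rank at most $\ell$ and norm at most $1/W<1$. There is an online policy whose expected value is at least $c$ times the expected offline optimum, where $c$ is the selectability in Theorem~\ref{thm:select} or Theorem~\ref{thm:cascade}.
\end{corollary}

\begin{proof}
Form one group per request, with one element per pair of a type and an option. Maximize the total value of $x\ge0$ subject to $A(x)\preceq I$ and to the options of each type having total mass at most the probability of that type. The marginals of the offline optimum are feasible for this program. When a type is realized, activate at most one of its options, choosing $e$ with probability $x_e/\Pr[\text{type}]$, and apply the scheme.
\end{proof}

\begin{corollary}\label{cor:anywidth}
For every $W>1$, Problem~\eqref{eq:problem} has a randomized polynomial-time $O_W(k+\ell^{1/m})$-approximation.
\end{corollary}

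\begin{proof}
Find $x\in\cP$ with $\E F(x)\ge\Opt/2$, and condition on $x$. Let $b=\min\{b_0,1/(4k)\}$, and let $R$ contain each $e$ independently with probability $bx_e$. For a point in $b$ times a matroid polytope, Feldman, Svensson and Zenklusen \cite{FSZ16} give an efficient online scheme that keeps an independent set and discards each active element with probability at most $b+\epsilon$; we take $\epsilon=b$. Present $R$ in one fixed order to \AlgCascade and to such a scheme for each matroid. Let $S$ consist of the elements kept by all the schemes that they take part in. Then $S$ is feasible, and $\Pr[e\in S]\ge(1-\frac14-2kb)\,bx_e\ge bx_e/4$.

Let $R_{>e}$ be the part of $R$ that comes after $e$. It is independent of the event $e\in S$. By submodularity, $f(S)\ge f(\emptyset)+\sum_{e\in S}f(e\mid R_{>e})$. Hence
\[
\E f(S)\ge f(\emptyset)+\frac14\sum_ebx_e\,\E f(e\mid R_{>e})\ge\frac14F(bx)\ge\frac b4F(x).\qedhere
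\]
\end{proof}

\subsection{The \AlgSwap Algorithm}

We now remove the constant-factor loss of Corollary~\ref{cor:anywidth} when the width is logarithmic in the rank. \AlgSwap is a randomized local search that works with the actual slack $B=I-A(S)$. It swaps in elements that are small relative to $B$, and it removes elements that have become large. The swaps come from the following form of the exchange property.

\begin{lemma}\label{lem:exchange}
Given $S\in\cI$ and $z\in\cP$, one can efficiently construct, for each $e$ with $z_e>0$, a random set $U_e\subseteq S$ with $|U_e|\le k$ and $(S\setminus U_e)+e\in\cI$, where $U_e=\{e\}$ if $e\in S$. Moreover, $r_a=\sum_ez_e\Pr[a\in U_e]$ is at most $k$ for every $a\in S$.
\end{lemma}

\begin{proof}
Fix a matroid $i$ and let $S_i=S\cap\cN_i$. Write the restriction of $z$ to $\cN_i$ as a convex combination $\sum_J\lambda_J\one_J$ of independent sets. For each $J$ there is an injective partial map $\sigma_J$ from $J$ to $S_i$ that fixes $J\cap S_i$ and makes $S_i-\sigma_J(e)+e$ independent for all $e\in J$. Nothing is removed when $\sigma_J(e)$ is undefined. To obtain this map, extend both sets to bases, apply the bijective exchange property \cite[Corollary~39.12a]{Sch03}, and discard the values outside $S_i$.

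For $e\in\cN_i$, choose $J\ni e$ with probability $\lambda_J/z_e$ and put $\sigma_J(e)$ into $U_e$. Do this independently for each matroid containing $e$. By injectivity, each matroid containing $a$ contributes at most $\sum_J\lambda_J=1$ to $r_a$.
\end{proof}

Given $\epsilon\in(0,1)$, we use the parameters
\begin{equation}\label{eq:params}
p=\Big\lceil\log_2\frac{8\ell}{\epsilon}\Big\rceil,\qquad \pi=\frac\epsilon8,\qquad T=\frac1\pi,\qquad
(b,u)=\begin{cases}(1,\frac14)&\text{if }k\ge2,\\(1-\frac\epsilon2,\frac\epsilon4)&\text{if }k=1,\end{cases}
\qquad\mu=\frac1{uW}.
\end{equation}
An element $e$ is \emph{open} if $q_B(A_e)\le2\mu$, and \emph{closed} otherwise.

\begin{algorithm}[htb!]
\caption{\AlgSwap}\label{alg:swap}
\begin{algorithmic}[1]
\INPUT An instance of Problem~\eqref{eq:problem} and $\epsilon$. If $k=1$, also a point $x\in\cP$.
\STATE $S\gets\emptyset$; throughout, $B$ denotes $I-A(S)$
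\WHILE{the time is less than $T$}
\STATE \textbf{if} $k\ge2$ \textbf{then} find $x\in\cP$ maximizing $\sum_{e\text{ open}}x_ef(e\mid S)$ up to a factor $1-\pi$
\STATE let $z_e=bx_e$ for open $e$ and $z_e=0$ for closed $e$, and apply Lemma~\ref{lem:exchange}
\STATE wait for the first of the following events, which occur at the given exponential rates:
\STATE \quad for each $e\in\cN$, at rate $z_e$: draw $U_e$, \emph{evict} its elements, and \emph{insert} $e$
\STATE \quad for each $a\in S$, at rate $k-r_a$: \emph{evict} $a$
\STATE \textbf{while} some $a\in S$ has $q_B(A_a)>8\mu$ \textbf{do} \emph{purge} $a$ from $S$
\ENDWHILE
\RETURN the set held at a uniformly random time in $[0,T]$
\end{algorithmic}
\end{algorithm}

Every element of $S$ is evicted at rate exactly $k$. If an element replaces itself, we count this as an eviction followed by a new insertion. The expected number of events is $O(kn/\epsilon)$.

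\begin{theorem}\label{thm:swap}
Consider a budget of rank $\ell$ and width $W$, and let $p$ be as in \eqref{eq:params}. In each of the following cases, \AlgSwap runs in expected polynomial time and always returns a set $S$ that is feasible for Problem~\eqref{eq:problem}.
\begin{enumerate}
\item[(a)] If $k\ge2$ and $W\ge320p$, then $\E f(S)\ge\frac{1-\epsilon}{k+1}\Opt$.
\item[(b)] If $k=1$ and $W\ge320p/\epsilon^2$, then $\E f(S)\ge(1-\epsilon)F(x)$. If $x$ is computed by continuous greedy, then $\E f(S)\ge(1-1/\ee-2\epsilon)\Opt$.
\end{enumerate}
\end{theorem}

In both cases the parameters satisfy
\begin{equation}\label{eq:condition}
b/k+u+20p\mu\le1 .
\end{equation}
An insertion replaces $B$ by a matrix that is at least $(1-2\mu)B$, so $S$ is always feasible. The heart of the proof is that every barrier is pulled back towards a level that does not depend on $d$.

\begin{lemma}\label{lem:drift}
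Let $C$ be the matrix of any element, and let $\kappa=k/(1+16pk\mu)$. In every state, the expected rate of change of $\Psi_C(B)$ due to evictions and insertions is at most $\kappa\,(\ell\mu^p-\Psi_C(B))$. Purges do not increase $\Psi_C(B)$.
\end{lemma}

\begin{proof}
The claim about purges holds because they increase the slack. Consider an event that evicts $U$ and inserts $e$, and let $G=G_C(B)$. Since $e$ is open, $2A_e\preceq4\mu B$. Since no element of $S$ is due to be purged, $2A(U)\preceq16k\mu B$. By convexity, \eqref{eq:add} and \eqref{eq:remove},
\begin{align*}
\Psi_C(B+A(U)-A_e)-\Psi_C(B)&\le\tfrac12\big(\Psi_C(B-2A_e)-\Psi_C(B)\big)+\tfrac12\big(\Psi_C(B+2A(U))-\Psi_C(B)\big)\\
&\le\frac{\langle G,A_e\rangle}{1-4p\mu}-\frac{\langle G,A(U)\rangle}{1+16pk\mu}.
\end{align*}
The same bound, with $A_e$ replaced by $0$, covers an eviction without an insertion.

We now sum over the events, weighted by their rates. We have $A(z)\preceq bI$, each element of $S$ is evicted at rate $k$, and \eqref{eq:condition} implies $b/(1-4p\mu)\le(1-u)\kappa$. Since $A(S)=I-B$, the rate of change is at most
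\[
(1-u)\kappa\tr G-\kappa\langle G,I-B\rangle=\kappa\big(\langle G,B\rangle-u\tr G\big).
\]
With $M$ as in \eqref{eq:barrier}, we have $\langle G,B\rangle=p\tr M^p$. From $I\succeq WC$ we get $C^{1/2}B^{-2}C^{1/2}\succeq WM^2$, and hence $u\tr G\ge(p/\mu)\tr M^{p+1}$. The inequality $(p+1)y^p-py^{p+1}\le1$ holds for all $y\ge0$. With $y=\lambda/\mu$ it reads
\[
p\lambda^p-(p/\mu)\lambda^{p+1}\le\mu^p-\lambda^p .
\]
Summing this over the at most $\ell$ non-zero eigenvalues $\lambda$ of $M$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:rare}
At any fixed time, each element is closed with probability at most $\pi$. Conditioned on the history up to an insertion, the inserted element is purged before it is evicted with probability at most $2\pi$.
\end{lemma}

\begin{proof}
Let $C=A_e$. Initially $\Psi_C(I)\le\ell W^{-p}\le\ell\mu^p$. By Lemma~\ref{lem:drift}, $\frac{d}{dt}\E\Psi_C\le\kappa(\ell\mu^p-\E\Psi_C)$, so $\E\Psi_C\le\ell\mu^p$ at all times. By \eqref{eq:sandwich} and Markov's inequality, $e$ is closed with probability at most $\ell2^{-p}\le\pi$.

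For the second claim, let the process continue beyond time $T$. Right after $e$ is inserted, $q_B(A_e)\le2\mu/(1-2\mu)\le4\mu$. So $e$ survives the purges of this event, and $\Psi_C\le\ell(4\mu)^p$. Consider the first later event in which $e$ is evicted or purged, and let $Z$ be the value of $\Psi_C$ just before the purges of that event. The expected waiting time for this event is at most $1/k$. Until then, the drift of $\Psi_C$ is at most $\kappa\ell\mu^p\le k\ell\mu^p$. Optional stopping gives $\E Z\le\ell(4\mu)^p+\ell\mu^p$. If $e$ is purged, then $Z>(8\mu)^p$. This has probability at most $\ell(2^{-p}+8^{-p})\le2\pi$.
\end{proof}

The events in Lemma~\ref{lem:rare} are rare, but they may be correlated with large marginal values. In both parts of the proof we therefore charge the losses to weights that are fixed beforehand.

\paragraph{Proof of Theorem~\ref{thm:swap}.}
Let $S_t$ be the set at time $t$. The expected value of the output is $\bar f=\frac1T\int_0^T\E f(S_t)\,dt$.

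\emph{Part (a).} When $e$ is inserted, give it the weight $w_e=f(e\mid S)$, where $S$ is the set just before the event. For every $a\in S_t$, the older elements of $S_t$ were all present when $a$ was inserted. So submodularity gives $w(S_t)\le f(S_t)\le\Opt$.

Let $O$ be an optimal solution, and let $O_t$ be the set of its elements that are open at time $t$. Order $O$ arbitrarily. Then $f(O_t)\ge f(\emptyset)+\sum_{o\in O_t}f(o\mid O_{<o})$, so Lemma~\ref{lem:rare} gives $\E f(O_t)\ge(1-\pi)\Opt$. Since $\one_O\in\cP$, weight is inserted at time $t$ at a rate of at least
\[
(1-\pi)\sum_{o\in O_t}f(o\mid S_t)\ge(1-\pi)f(O_t)-f(S_t).
\]
Hence the expected total inserted weight $\Lambda$ satisfies $\Lambda\ge T\big((1-2\pi)\Opt-\bar f\big)$.

All inserted weight is evicted, purged, or still present at time $T$. The expected evicted weight is $k\int_0^T\E w(S_t)\,dt\le kT\bar f$. The expected purged weight is at most $2\pi\Lambda$ by Lemma~\ref{lem:rare}, because a weight is determined at its insertion. Thus $(1-2\pi)\Lambda\le kT\bar f+\Opt$. Combining the two bounds on $\Lambda$ gives
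\[
(k+1)\bar f\ge(1-4\pi-1/T)\Opt\ge(1-\epsilon)\Opt .
\]

\emph{Part (b).} Let $y=bx$. Fix a time $s\le T$. For $t\le s$, define
\[
\tau=\ee^{t-s},\qquad Y_t=\tau\one_{S_t}+(1-\tau)y .
\]
Then $Y_0=(1-\ee^{-s})y$ and $F(Y_s)=f(S_s)$. Since $Y_t\ge(1-\tau)y$, we have the deterministic bound
\[
0\le\tau\,\partial_eF(Y_t)\le g_e(s-t),\qquad\text{where }g_e(r)=\ee^{-r}\,\partial_eF\big((1-\ee^{-r})y\big).
\]
Let $\omega_e=\int_0^\infty g_e(r)\,dr=\int_0^1\partial_eF(vy)\,dv$. Then $\sum_ey_e\omega_e=F(y)-F(0)\le F(y)$.

Between events, $F(Y_t)$ changes at the rate $\tau\langle\nabla F(Y_t),\one_{S_t}-y\rangle$. Since $k=1$, an event moves $Y_t$ by $\tau(\one_e-\one_a)$, $\tau\one_e$ or $-\tau\one_a$ before the purges, and $F$ is convex in these directions. So the events contribute a rate of at least $\tau\langle\nabla F(Y_t),z-\one_{S_t}\rangle$. The sum of the two rates is
\[
\tau\langle\nabla F(Y_t),z-y\rangle\ge-\sum_{e\text{ closed}}y_e\,g_e(s-t).
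\]
A purge of $e$ at time $t$ lowers $F(Y_t)$ by at most $g_e(s-t)$. Integrating over $t$ and using Lemma~\ref{lem:rare}, we get
\[
\E f(S_s)\ge(1-\ee^{-s})F(y)-\pi F(y)-\E\sum_{\text{purges }(e,t),\ t\le s}g_e(s-t).
\]
Now average over $s\in[0,T]$. Each purge of $e$ contributes at most $\omega_e/T$ to the average of the last term. In expectation, $e$ is inserted at most $y_eT$ times, and so it is purged at most $2\pi y_eT$ times. Therefore
\[
\bar f\ge(1-1/T-3\pi)F(y)\ge(1-\epsilon/2)^2F(x)\ge(1-\epsilon)F(x).\tag*{$\square$}
\]

\section{Tightness of the Guarantees}\label{sec:tight}

The factor $1-1/\ee$ in Theorem~\ref{thm:swap} cannot be improved with polynomially many queries, even without a budget \cite{NW78}. We now show that our selection schemes are optimal as well. If $A(x)\preceq I$, then a $c$-selectable scheme produces a feasible set of size at least $c\sum_ex_e$. So an integrality gap for the objective $|S|$ limits the selectability.

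\begin{theorem}\label{thm:tight}
Let $W>1$, and suppose that every instance of rank $\ell$ and width $W$ has a $c$-selectable scheme. Even if the scheme may see all active elements in advance, the following hold.
\begin{enumerate}
\item[(a)] $c\le(1-W^{-1/2})^2$, already for $\ell=1$.
\item[(b)] $c=O_W(\ell^{-1/m})$, where $m=\lceil W\rceil-1$.
\item[(c)] $c\le1-\Omega(\sqrt{\ln(2\ell)/W})$ if $W\ge\ln(2\ell)$.
\end{enumerate}
The bounds in (a) and (b) are integrality gaps for the objective $|S|$.
\end{theorem}

\begin{proof}
(a) Fix $\beta>(\sqrt W-1)^2$, an integer $L>\max\{\beta,W\}$, and $\sigma$ with $\sqrt W<\sigma<1+\sqrt\beta$. Let $Z$ be a $d\times Ld$ matrix of independent $N(0,1/d)$ entries, with columns $z_e$. Put $A_e=z_ez_e^\top/(W\|z_e\|^2)$ and let $d\to\infty$. With high probability, all columns have length $1\pm o(1)$ and $\|Z\|\le1+\sqrt L+o(1)$ \cite{DS01}. Then $A(x)\preceq I$ for a constant vector with $x_e=(1-o(1))W/(1+\sqrt L)^2\le1$.

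Fix a set $S$ of $\lceil\beta d\rceil$ columns, with submatrix $Z_S$. Let $h$ be the Frobenius distance from $Z_S$ to the set of matrices of norm at most $\sigma$. In terms of the singular values $s_i$ of $Z_S$, we have $h^2=\sum_i(s_i-\sigma)_+^2$. By the Marchenko--Pastur theorem \cite{MP67}, the empirical distribution of the $s_i$ converges in probability to a law whose support has right endpoint $1+\sqrt\beta$. So for large $d$ the median of $h$ is at least $\gamma\sqrt d$, where $\gamma>0$ depends only on $\beta$ and $\sigma$. The function $h$ is $1$-Lipschitz and the entries have variance $1/d$. Gaussian concentration \cite{DS01} therefore gives
\[
\Pr[\|Z_S\|\le\sigma]=\Pr[h=0]\le\exp(-\gamma^2d^2/2).
\]
There are at most $2^{Ld}$ sets $S$. So with high probability all of them satisfy $\|A(S)\|\ge(1-o(1))\sigma^2/W>1$. The size of the largest feasible set, divided by $\sum_ex_e$, is then at most
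\[
(1+o(1))\cdot\frac\beta W\cdot\frac{(1+\sqrt L)^2}{L}.
\]
Letting $L\to\infty$ and $\beta\to(\sqrt W-1)^2$ proves the claim.

(b) We may assume that $\ell$ is large in terms of $W$. Let $n$ be the largest integer with $\binom{n-1}{m}+1\le\ell$, so that $n=\Theta_W(\ell^{1/m})$. Take $\cN=[n]$, and index the coordinates by the subsets of $\cN$ of size $m+1$. Let $\Pi_e$ project onto the coordinates that contain $e$, and let $v_e$ be the normalized indicator vector of the remaining coordinates. The matrix
\[
A_e=\frac1W\Big(\Pi_e+\frac1nv_ev_e^\top\Big)
\]
has norm $1/W$ and rank at most $\ell$. Since $\sum_e\Pi_e=(m+1)I$, the vector with $x_e=W/(m+2)$ satisfies $A(x)\preceq I$, and $\sum_ex_e\ge n/3$. If $|S|\ge m+2$, take any $J\subset S$ of size $m+1$. The diagonal entry of $A(S)$ at $J$ is strictly larger than $(m+1)/W\ge1$. So feasible sets have at most $m+1$ elements.

(c) Take $N=\lceil2W\rceil$ groups, each of which always has an active element. The matrix of this element is an $\ell\times\ell$ diagonal matrix whose entries are independently $1/W$ with probability $W/N\in[\frac13,\frac12]$, and zero otherwise. Then $A(x)=I$. The numbers $X_1,\dots,X_\ell$ of active elements that use each coordinate are independent binomial variables with mean $W$. Any scheme discards at least $\max_i(X_i-W)_+$ active elements, so
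\[
(1-c)N\ge\E\max_i(X_i-W)_+ .
\]
A single coordinate shows that the right side is $\Omega(\sqrt W)$, which suffices when $\ln\ell<27$. Otherwise we use the reverse Chernoff bound $\Pr[X_i\ge(1+\theta)W]\ge\exp(-9\theta^2W)$, valid for $0<\theta\le\frac12$ and $\theta^2W\ge3$ \cite{KY15}. With $\theta^2W=\frac19\ln\ell$, it shows that some $X_i$ is at least $W+\frac13\sqrt{W\ln\ell}$ with probability at least $1-1/\ee$.
\end{proof}

\section{Conclusion}

Discrete barrier functions extend from knapsacks to semidefinite budgets, and the resulting guarantees do not depend on the dimension. Giving each element its own barrier led to the exact selectability for rank one, to tight orders of magnitude for higher rank, and to the optimal factor $1-1/\ee-\epsilon$ for a matroid with a budget of logarithmic width.

Three questions remain. The first is whether the integrality gap for rank one is also a threshold of computational hardness. The second is whether the ratios below $k+1$ that are known without a budget \cite{LSV10,FW26,ST26} survive a wide semidefinite budget. The third is whether our online guarantees hold for an unknown input in random order, as the corresponding bounds do for linear packing \cite{KRTV18}.

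\end{document}
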